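# Data-independent delay margins of a compact neural network for training support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analog network of Yang, He and Hu for support vector machine (SVM) learning is studied when each neuron's amplifier has its own constant delay. For every training set with both labels and every positive semidefinite kernel, three results are proved. First, every trajectory converges to a solution if the largest delay plus fifty times the spread of the delays is less than the time constant τ. Second, every equilibrium that avoids the corners of the activation function is stable for arbitrary delays up to πτ/2, and this constant is optimal. Third, if the delays are equal and the bias integrator is delayed and loaded like a neuron, convergence is global for every delay. In contrast, the two predecessors of the network are destabilized by any positive delay on suitable strictly convex problems.

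*Keywords:* Neural network; Support vector machine; Analog circuits; Time delay; Global convergence

## 1. Introduction

Analog networks for optimization are usually analyzed with amplifiers that respond instantly. Yang, He and Hu [1] gave such a network for SVM training, which converges for every positive semidefinite Hessian. It combines the added weights $y_iy_j$ of the Gao–Liao model [2] with scaling factors $d_i$ like those of Perfetti and Ricci [3]. In [1], the added weights serve to handle singular Hessians, and the factors $d_i$ simplify the circuit.

A neuron in this circuit has one input per sample, so its rate $d_i/\tau$ can grow without bound with the data. Must the amplifiers then become faster as the training set grows?

It is classical that delay can make a convergent analog network oscillate, at a threshold set by the gain and the spectrum of the weights [4]. Delayed networks for quadratic programs and variational inequalities have also been studied [5–7]. The results known to us there either use the problem matrices in their conditions or concern other placements of the delay. Arbitrary communication delays can be tolerated by redesigning the dynamics and the links [8]. The closest size-independent results come from congestion control, where the constant π/2 governs local stability with unequal delays [9,10], and multipliers give global stability for one link and one source [11]. They do not cover an arbitrary semidefinite Hessian coupled to saturations and a bias integrator.

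In this letter, we show that the answer is no for constant delays. The network of [1], unchanged, has a delay margin proportional to τ and independent of the data. We find the exact margin for local stability away from the corners of the activation, and an explicit smaller one for global convergence. If either ingredient of [1] is removed, no positive data-independent margin remains.

## 2. Architecture of the model

### 2.1. Preliminaries

Let $y\in\{-1,1\}^N$ contain both labels, let $Q=[q_{ij}]$ be symmetric positive semidefinite, and let $h>0$. The dual SVM problem is

$$\min\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{s.t.}\quad y^T\alpha=0,\quad \alpha\in[0,h]^N,\tag{1}$$

where $e=(1,\dots,1)^T$. Its solution set $\mathcal S^*$ is nonempty and convex. Let $P$ be the componentwise projection onto $[0,h]$, and put $K=Q+yy^T$.

We write $\imath=\sqrt{-1}$, $\|a\|_K^2=a^HKa$ and $\hat f(\omega)=\int f(t)e^{-\imath\omega t}dt$. The inner product of $L^2(\mathbb R)$ is $\langle\cdot,\cdot\rangle$.

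### 2.2. Existing models

The three networks mentioned above have the form

$$\tau\dot x=D(\alpha-x)-M\alpha+e-y\mu,\qquad \tau\dot\mu=y^T\alpha,\tag{2}$$

with $\alpha=P(x)$ and $D=\operatorname{diag}(d_i)$. Their parameters are:

- Perfetti–Ricci [3]: $M=Q$ and $d_i=2+\sum_j|q_{ij}|$;
- Gao–Liao [2]: $M=K$ and $d_i=1$;
- Yang–He–Hu [1]: $M=K$ and $d_i=2+\sum_j|K_{ij}|$.

Until Section 4 we use the last choice. By [1, Lemma 1], the outputs $P(x^*)$ of the equilibria $(x^*,\mu^*)$ are exactly the points of $\mathcal S^*$. Since $K_{ii}\ge1$, and by diagonal dominance,

$$d_i\ge3,\qquad W:=D-K\succeq2I.\tag{3}$$

### 2.3. A delayed model

Following [4], we delay the output of each neuron, including its self-feedback:

$$\tau\dot x=-Dx+W\alpha+e-y\mu,\qquad \alpha_i(t)=P(x_i(t-\delta_i)),\tag{4a}$$

$$\tau\dot\mu=y^T\alpha.\tag{4b}$$

The $\delta_i\ge0$ are constants, and the initial history is any continuous function. The equilibria are unchanged. Put

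$$\delta=\max_i\delta_i,\qquad \theta_i=\delta-\delta_i,\qquad \theta=\max_i\theta_i .$$

We also consider a variant. The factor $d_i$ is the sum of the absolute input weights of neuron $i$, counting the constant and the bias. A bias unit of the same form, with the same delay, obeys

$$\tau\dot x_0=y^T\alpha+d_0(\mu-x_0),\qquad \mu(t)=x_0(t-\delta),\tag{5}$$

where the corresponding load is $d_0=N$. For $\delta=0$, (5) reduces to (4b).

## 3. Stability analysis

In the lemmas and proofs, time is rescaled so that $\tau=1$. Given an equilibrium with output $\alpha^*$, let

$$u=P(x)-\alpha^*,\quad a=\alpha-\alpha^*,\quad m=\mu-\mu^*,\quad \nu=x-P(x),\quad n=\nu-\nu^*,$$

where $\nu^*=x^*-\alpha^*$. Then $a_i(t)=u_i(t-\delta_i)$, and (4) becomes

$$\dot u+\dot n+D(u+n)=Wa-ym,\qquad \dot m=y^Ta.\tag{6}$$

The definition of $P$ gives

$$\nu_i(t)\big(u_i(t)-u_i(t')\big)\ge0\ \text{ for all }t,t',\qquad 0\le\nu_iu_i\le n_iu_i,\qquad \nu_i\dot u_i=0\ \text{a.e.}\tag{7}$$

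### 3.1. Global convergence

**Lemma 1.** *Every solution of (4) is bounded.*

**Proof.** We have $|\dot\mu|\le Nh$. The function $\zeta_i=x_i+y_i\mu/d_i$ satisfies $\dot\zeta_i=-d_i\zeta_i+O(1)$, so it is bounded. Hence $x_i(t-\delta_i)=-y_i\mu(t)/d_i+O(1)$.

If $\mu(t)$ is large and positive, then $\alpha_i(t)=0$ for $y_i=1$ and $\alpha_i(t)=h$ for $y_i=-1$, so $\dot\mu(t)<0$. The negative case is symmetric. Thus $\mu$ is bounded, and so is $x$. □

**Lemma 2.** *Let $(x,\mu)$ be bounded and satisfy (4a). Suppose that $\dot\mu\to0$ and that $Ka\to0$ for some equilibrium.*

*(a) Every sequence $t_l\to\infty$ has a subsequence along which $(x,\mu)(t_l+\cdot)$ converges locally uniformly to an equilibrium.*

*(b) If also (4b) holds and $\nu_iu_i\in L^1(0,\infty)$ for every $i$ and every equilibrium, then $(x,\mu)$ converges.*

**Proof.** (a) By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded pair $(\bar x,\bar\mu)$ on $\mathbb R$. Here $\bar\mu$ is constant, and for some constants $c_i$,

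$$\bar x_i(t)=c_i+\int_0^\infty d_ie^{-d_i\rho}P(\bar x_i(t-\delta_i-\rho))\,d\rho .$$

Therefore $\inf\bar x_i\ge c_i+P(\inf\bar x_i)$ and $\sup\bar x_i\le c_i+P(\sup\bar x_i)$.

If $c_i>0$, this forces $\inf\bar x_i>h$, so $\bar x_i\equiv h+c_i$. Likewise $\bar x_i\equiv c_i$ if $c_i<0$. If $c_i=0$, then $0\le\bar x_i\le h$, so $\bar x_i$ equals its convolution with a probability density. A bounded continuous function with this property is constant, by the Choquet–Deny theorem [12].

Thus $\bar x$ is constant. Finally, $K(P(\bar x)-\alpha^*)=0$ gives $y^TP(\bar x)=0$, so the limit is an equilibrium.

(b) Let $\alpha',\alpha''\in\mathcal S^*$ be the outputs of two such limits, and let $v=\alpha'-\alpha''$. Then $Kv=0$, so $Qv=0$ and $y^Tv=0$. Equality of the objective values gives $e^Tv=0$.

Choose $\alpha^*=(\alpha'+\alpha'')/2$. If $v_i\ne0$, then $0<\alpha_i^*<h$, and $\nu_iu_i\ge\min(\alpha_i^*,h-\alpha_i^*)|\nu_i|$. So $\nu_i$ is integrable and, being Lipschitz, tends to zero. By (4a),

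$$\frac d{dt}\sum_iv_i\Big(x_i(t)+d_i\int_{t-\delta_i}^tP(x_i(\rho))\,d\rho\Big)=-\sum_iv_id_i\nu_i .$$

The differentiated sum therefore converges. Evaluating its limit along the two subsequences gives $\sum_i(1+d_i\delta_i)v_i^2=0$. Hence $\alpha(t)$ has a limit $\alpha^\infty$.

Put $X_i(\mu)=((W\alpha^\infty)_i+1-y_i\mu)/d_i$. By (a), $x_i(t-\delta_i)-X_i(\mu(t))\to0$, and $P\circ X_i=\alpha_i^\infty$ on $J=[\liminf\mu,\limsup\mu]$.

Suppose that the interior of $J$ contains a compact interval $J'$ of positive length. Since $X_i$ is strictly monotone, $X_i(J')$ has positive distance from $[0,h]$. For large $t$, the condition $\mu(t)\in J'$ then implies $\alpha(t)=\alpha^\infty$ and $\dot\mu(t)=0$. So $\mu$ cannot cross $J'$, a contradiction. Thus $\mu$ converges, and so does $x$. □

**Lemma 3.** *For $A\in\mathbb C^N$ and real $\omega\neq0$, let $r=KA+yy^TA/(\imath\omega)$. Then*

$$r^H(D-2I)^{-1}r\le(1+\omega^{-2})\|A\|_K^2 .$$

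*The same holds after restricting $K$, $D$ and $y$ to any set of indices.*

**Proof.** For every vector $v$,

$$|v^Hr|\le\|v\|_Q\|A\|_Q+\sqrt{1+\omega^{-2}}\,|y^Tv||y^TA|\le\sqrt{1+\omega^{-2}}\,\|v\|_K\|A\|_K .$$

Take $v=(D-2I)^{-1}r$ and use (3). □

We shall use a multiplier of O'Shea–Zames–Falb type [13,14]. It is designed to cancel the differences between the delays at low frequencies and to be real at high frequencies. The next lemma supplies its kernels.

**Lemma 4.** *Let $0\le\theta\le1/50$. There are smooth even functions $k$ and $Z\ge0$, with $k,k',Z,Z'=O(t^{-4})$, such that:*

1. *$0\le\hat k\le1$, $\hat k=1$ on $[-1,1]$, and $\hat k=0$ outside $[-5,5]$;*
2. *$\int t^2Z(t)\,dt\le199\,\theta$;*
3. *for $0\le\vartheta\le\theta$ and $d\ge3$, the function $Z_\vartheta=Z+k-k(\cdot+\vartheta)$ satisfies $Z_\vartheta-Z_\vartheta'/d\ge0$.*

**Proof.** Let $S(t)=\sin t/t$ and $w(t)=(1+t^2/3)^{-1/2}$. We first check that $|S|,|S'|,|S''|\le w$.

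For $|t|\le3$, the product formula for the sine gives $0\le S\le e^{-t^2/6}\le w$. Also $S(t)=\int_0^1\cos(\rho t)\,d\rho$ gives $|S'|,|S''|\le1/2\le w$. For $|t|\ge3$ we have $|t|w\ge3/2$, while $|tS|\le1$, $|tS'|\le\sqrt{1+t^{-2}}$ and $|tS''|\le\sqrt{1+4t^{-4}}$.

Define

$$k(t)=\tfrac3\pi S(3t)S(2t/3)^3,\qquad \psi(t)=w(3t)w(2t/3)^3,\qquad Z=25.5\,\theta\psi .$$

The function $\hat k$ is the indicator of $[-3,3]$ convolved three times with the uniform distribution on $[-2/3,2/3]$. This proves item 1. From $w(3t)\le1/(\sqrt3|t|)$ we get $\int t^2\psi\le27/(2\sqrt3)<7.8$, which proves item 2.

Leibniz's rule gives $|k'|\le15\psi/\pi$ and $|k''|\le75\psi/\pi$. Since $|w'|\le w/(2\sqrt3)$, we have $|\psi'|\le1.45\psi$. Hence $p=k(\cdot+\vartheta)-k$ satisfies

$$|p|+\tfrac13|p'|\le\tfrac{40}\pi e^{0.029}\theta\psi\le13.12\,\theta\psi .$$

On the other hand, $Z-\frac13|Z'|\ge13.17\,\theta\psi$. This proves item 3. □

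**Theorem 1.** *If $\delta+50\theta<\tau$, then every solution of (4) converges to an equilibrium, and $\alpha(t)$ converges to a solution of (1). In particular, this holds for equal delays below $\tau$, and for arbitrary delays below $\tau/51$.*

**Proof.** Fix any equilibrium and put $\varepsilon=1-\delta-50\theta>0$.

*Step 1: truncation.* For $T>1$, let $\chi$ equal 1 on $[1,T]$, vanish outside $[0,T+1]$, and interpolate linearly in between. Put

$$\tilde u=\chi u,\qquad \tilde n=\chi n,\qquad \tilde m=\chi m,\qquad \tilde a_i=\tilde u_i(\cdot-\delta_i).$$

By Lemma 1, these functions satisfy (6) up to errors of $L^1$ norm $O(1)$. Here and below, implied constants are independent of $T$.

With $\Lambda=\int Z$, define the uniformly bounded test function

$$b_i=(1+\Lambda)\tilde u_i-Z_{\theta_i}*\tilde u_i .$$

Then

$$\langle\dot{\tilde n}+D\tilde n,b\rangle+\langle\dot{\tilde u}+D\tilde u-W\tilde a+y\tilde m,b\rangle=O(1).\tag{8}$$

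*Step 2: the saturation term.* The kernel $\Gamma_i=Z_{\theta_i}-Z_{\theta_i}'/d_i$ is nonnegative, with integral $\Lambda$ and finite first moment. Integration by parts gives

$$\langle\dot{\tilde n}_i+d_i\tilde n_i,b_i\rangle=d_i\langle\tilde n_i,\tilde u_i\rangle-(1+\Lambda)\langle\tilde n_i,\dot{\tilde u}_i\rangle+d_i\int\Gamma_i(\rho)\langle\tilde n_i,\tilde u_i-\tilde u_i(\cdot-\rho)\rangle\,d\rho .$$

The second term is $O(1)$, because $n_i\dot u_i=-\nu_i^*\dot u_i$ by (7).

In the last inner product, consider the times with $t,t-\rho\in[1,T]$. There the contribution of $\nu_i$ is nonnegative by (7), and that of the constant $\nu_i^*$ telescopes to $O(|\rho|)$. The rest of $[0,T+1]$ has length at most $2+|\rho|$. Consequently,

$$\langle\dot{\tilde n}+D\tilde n,b\rangle\ge\sum_id_i\int_1^Tn_iu_i\,dt-O(1).\tag{9}$$

*Step 3: the linear term.* The function $b_i-\tilde a_i$ is the convolution of $\tilde u_i$ with a signed measure of total mass zero and finite first moment. The distribution function of this measure is integrable. Hence $b=\tilde a+\dot c$, with $c\in L^2$ uniformly bounded. The truncated second equation of (6) gives

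$$\langle\tilde m,y^Tb\rangle=\langle\tilde m,\dot{\tilde m}\rangle-\langle\dot{\tilde m},y^Tc\rangle+O(1)=-\langle y^T\tilde a,y^Tc\rangle+O(1).$$

Let $U,A,B$ be the Fourier transforms of $\tilde u,\tilde a,b$, and let $r$ be as in Lemma 3. Since $B=A+\imath\omega\hat c$, Parseval's identity shows that the second term of (8) equals $\frac1{2\pi}\int\Phi\,d\omega+O(1)$, where

$$\Phi=\operatorname{Re}B^H\ell,\qquad \ell=\imath\omega U+D(U-A)+r .$$

By the definition of $b$,

$$B=RU+\hat ke^{\imath\omega\delta}A,\qquad R=1-\hat k+\int Z(t)(1-\cos\omega t)\,dt\ge1-\hat k .$$

Thus $\Phi=R\Phi_1+\hat k\Phi_2$, with $\Phi_1=\operatorname{Re}U^H\ell$ and $\Phi_2=\operatorname{Re}(e^{-\imath\omega\delta}A^H\ell)$.

Since $|U_i|=|A_i|$, completing a square and applying Lemma 3 give

$$\Phi_1=\tfrac12\|U-A\|_D^2+\operatorname{Re}(U-A)^Hr+\|A\|_K^2\ge\|A\|_K^2-\tfrac12r^HD^{-1}r\ge\tfrac12(1-\omega^{-2})\|A\|_K^2 .$$

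Direct substitution gives

$$\Phi_2=\sum_i(d_i\cos\omega\theta_i+\omega\sin\omega\theta_i)|A_i|^2-\cos(\omega\delta)\|A\|_W^2-\frac{\sin\omega\delta}\omega|y^TA|^2 .$$

Let $|\omega|\le5$. As $\theta\le\delta<1$ and $\theta\le1/50$, we have $|\omega|(\delta+\theta)<2\pi$, so $\cos\omega\theta\ge\cos\omega\delta$. Also $\cos\omega\theta\ge1-\theta/4$. The sum in $\Phi_2$ is at least $\cos(\omega\theta)\|A\|_D^2$, and $D=W+K$. Therefore

$$\Phi_2\ge(1-\delta-\theta/4)\|A\|_K^2\qquad(0<|\omega|\le5).$$

For $0<|\omega|\le1$ we have $\hat k=1$ and $R\le199\theta\omega^2/2$, so $\Phi\ge\varepsilon\|A\|_K^2$. For $|\omega|\ge1$,

$$\Phi\ge\big[\tfrac12(1-\hat k)(1-\omega^{-2})+\varepsilon\hat k\big]\|A\|_K^2 .$$

The bracket is continuous, positive, and tends to $1/2$. So $\Phi\ge\varepsilon'\|A\|_K^2$ for all $\omega\neq0$, with $\varepsilon'>0$ independent of $T$.

*Step 4: convergence.* Combining this with (8) and (9) and letting $T\to\infty$, we obtain

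$$\int_0^\infty\Big(\|a\|_K^2+\sum_in_iu_i\Big)dt<\infty .$$

As $a$ is bounded and uniformly continuous, $Ka\to0$ and $\dot\mu=y^Ta\to0$. By (7), each $\nu_iu_i$ is integrable. The equilibrium was arbitrary, so Lemma 2(b) applies. □

### 3.2. The exact local margin

Call an equilibrium *regular* if $x_i^*\notin\{0,h\}$ for all $i$. Near such a point, (4) is exactly affine. The next lemma gives one inequality shared by all neurons, in the spirit of Vinnicombe's convex hull argument [9].

**Lemma 5.** *For each $\omega>0$ there is $\lambda\ge0$ with the following property. For all $d>2$ and $0\le\vartheta\le\pi/2$, the number $E=(d+\imath\omega)e^{\imath\omega\vartheta}-d=-L+\imath Y$ satisfies*

$$\frac{|E|^2}{d-2}-(1+\omega^{-2})L+\lambda(\omega Y-L)>0.\tag{10}$$

**Proof.** Note that $E\ne0$ and $|E|^2=\omega^2+2dL$. For $\omega\ge1$, take $\lambda=0$. The claim is clear if $L\le0$, and otherwise the first term exceeds $2L$.

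Let $\omega<1$. Put $\eta=\omega^{-2}-1$, $\kappa=d-2$ and $v=\tan(\omega\vartheta/2)/\omega$. The half-angle formulas give

$$L=\frac{2\omega^2v(dv+1)}{1+\omega^2v^2},\qquad \omega Y=\frac{\omega^2(2dv+1-\omega^2v^2)}{1+\omega^2v^2}.$$

After multiplication by $(1+\omega^2v^2)/\omega^2$, the left side of (10) is $f+\lambda g$, where

$$f=\frac{(1+4v)^2+\omega^2v^2}\kappa+8v^2-2\eta v(1+2v)-2\eta v^2\kappa,$$

$$g=2v(1-v)\kappa+1+2v-(4+\omega^2)v^2 .$$

The function $\omega\cot(\pi\omega/4)$ is concave in $\omega^2$, since its nonconstant Taylor coefficients in $\omega^2$ are negative. Hence

$$\omega\cot\frac{\pi\omega}4\ge1+\Big(\frac4\pi-1\Big)(1-\omega^2)>1+\frac{1-\omega^2}4\ge\sqrt{5-\omega^2}-1 .$$

It follows that $0\le v<v_0:=1/(\sqrt{5-\omega^2}-1)$, where $1/2<v_0<1$.

We first choose $\lambda$ by considering $v=v_0$. Put

$$\beta=\omega^2v_0^2=4v_0^2-2v_0-1,\qquad \kappa_0=\frac\beta{v_0(1-v_0)}.$$

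Then $g(\kappa,v_0)=2v_0(1-v_0)(\kappa-\kappa_0)$ and $\eta v_0\kappa_0=1+3v_0$. Therefore

$$f(\kappa_0,v_0)=\frac{20v_0^2+6v_0-2(1+2v_0)(1+3v_0)}{\kappa_0}+8v_0^2-2v_0(1+3v_0)=\frac{2\beta}{\kappa_0}-2v_0(1-v_0)=0 .$$

Set

$$\lambda=-\frac{\partial_\kappa f(\kappa_0,v_0)}{2v_0(1-v_0)}>\frac{\eta v_0}{1-v_0}>\eta .$$

Since $f$ is convex in $\kappa$, it lies above its tangent at $\kappa_0$. That is, $f+\lambda g\ge0$ at $v=v_0$ for every $\kappa>0$.

For fixed $\kappa$, the function $f+\lambda g$ is quadratic in $v$. Its constant coefficient $1/\kappa+\lambda$ and its linear coefficient $8/\kappa-2\eta+2\lambda(\kappa+1)$ are positive. So $(f+\lambda g)/v^2$ is strictly decreasing for $v>0$, and $f+\lambda g>0$ on $[0,v_0)$. □

**Theorem 2.** *If $\delta_i\le\pi\tau/2$ for all $i$, then every regular equilibrium of (4) is Lyapunov stable. Every solution starting sufficiently near it converges exponentially to an equilibrium.*

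**Proof.** Near the equilibrium, a saturated neuron has constant output, and its state is a stable first-order filter of the other variables. If all neurons are saturated, $\mu$ is constant and the result follows.

Otherwise, restrict all matrices and vectors to the unsaturated neurons. The characteristic roots are the zeros of $\det G(s)$, where

$$G(s)=\begin{pmatrix}\operatorname{diag}(E_i(s))+K&y\\-y^T&s\end{pmatrix},\qquad E_i(s)=(s+d_i)e^{s\delta_i}-d_i .$$

Both $G(0)$ and its transpose have kernel $\ker K\times\{0\}$, and $G'(0)$ is positive definite. Taking a Schur complement shows that $\det G$ vanishes at 0 to order exactly $\dim\ker K$, whatever the delays. It also shows that $G^{-1}$ has at most a simple pole there.

Suppose that $\imath\omega$ is a root, with $\omega>0$. Then $E_iA_i=-r_i$ for some $A\ne0$, with $r$ as in Lemma 3. Write $E_i=-L_i+\imath Y_i$. Multiplying by $\bar A_i$ and summing gives

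$$\sum_iL_i|A_i|^2=\|A\|_K^2,\qquad \sum_i\omega Y_i|A_i|^2=|y^TA|^2\le\|A\|_K^2 .$$

Lemma 3 gives

$$\sum_i\frac{|E_i|^2}{d_i-2}|A_i|^2\le(1+\omega^{-2})\|A\|_K^2 .$$

The left sides of (10), summed with weights $|A_i|^2$, thus have a nonpositive total. This contradicts Lemma 5.

With all delays zero, a nonzero root satisfies $s\|A\|^2+\|A\|_K^2+|y^TA|^2/s=0$ for some $A\neq0$. If $\operatorname{Re}s\ge0$, taking real parts gives $\|A\|_K=0$. Then $y^TA=0$, and hence $A=0$, which is impossible.

Now scale the delays continuously from zero to their given values. Roots in the closed right half-plane are uniformly bounded, since the equation is retarded. No root crosses the imaginary axis away from 0. None passes through 0, because the multiplicity there is constant. By Rouché's theorem, all nonzero roots have negative real part.

By the spectral decomposition of linear retarded equations [15, Ch. 7], each solution of the linear system is a constant plus an exponentially decaying term. Both are bounded by a multiple of the initial deviation. Small deviations therefore stay in the region where (4) is affine. □

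### 3.3. A matched bias unit

**Theorem 3.** *Let $\delta_1=\dots=\delta_N=\delta$ and $d_0>2$; for instance, $d_0=N\ge3$. For every $\delta\ge0$ and $\tau>0$, every solution of (4a), (5) converges to an equilibrium, and $\alpha(t)$ converges to a solution of (1).*

**Proof.** Fix an equilibrium, and let a subscript "$-$" denote evaluation at $t-\delta$. Put

$$q(t)=x_0(t+\delta)-\mu^*,\qquad p=q-q_-,\qquad \sigma=y^Tu .$$

Then $\dot q=\sigma-d_0p$ and $q-m=p+p_-$. Extend the Lyapunov function of [1,2] to

$$V=\sum_i\int_{x_i^*}^{x_i}(P(\xi)-\alpha_i^*)\,d\xi+\frac{q^2}2+\int_{t-\delta}^t\Big(\frac12\|u\|_W^2+\frac{d_0}2q^2+\frac{d_0}4p^2\Big)d\rho .$$

Since $P$ is monotone and 1-Lipschitz, $V\ge\frac12(\|u\|^2+q^2)$. Differentiating and using $D=W+Q+yy^T$, we find

$$\begin{aligned}\dot V={}&-u^TDn-\|u\|_Q^2-\tfrac12\|u-a\|_W^2\\&-\tfrac12(\sigma-p)^2-\tfrac12(\sigma-p_-)^2-\tfrac14(d_0-2)(p^2+p_-^2).\end{aligned}$$

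Every term is nonpositive. So $q$ is bounded, and hence so are $\mu$ and $x$. The functions $\|u\|_Q$, $p$ and $\sigma$ are square integrable and uniformly continuous, so they tend to zero. Thus $Ka\to0$ and $\dot\mu\to0$.

Lemma 2(a) provides an equilibrium that is a locally uniform limit of translates of the solution. Take it as the reference. Then $V\to0$ along a sequence, and so $V\to0$ by monotonicity. Hence $\alpha$ and $\mu$ converge, and $x$ converges by (4a). □

## 4. Illustrative examples

Both examples are exact. They use a linear kernel, $\tau=h=1$, an even $N$ with balanced labels, and a common delay $\delta$. For all three networks of Section 2.2, the delay enters (2) through $\alpha(t)=P(x(t-\delta))$.

**Example 1.** This example shows that π/2 is optimal and that both ingredients of [1] are needed. Take the samples $z_i=y_i(1,e_i)\in\mathbb R^{N+1}$, where $e_i$ is the $i$th unit vector. They have norm $\sqrt2$, and $Q=ee^T+I$ is positive definite.

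Each network has the unique equilibrium $x^*=e/(N+1)$, $\mu^*=0$, which is regular. For [1] and [3], $d_i=N+3$. Perturbing $x$ along $y$ or $e$ gives the following factors of the characteristic functions.

| Network | Direction | Factor |
|---|---|---|
| Yang–He–Hu | $y$ | $s(s+N+3)+(N-2s)e^{-s\delta}$ |
| Perfetti–Ricci | $y$ | $s(s+N+3)+(N-(N+2)s)e^{-s\delta}$ |
| Gao–Liao | $e$ | $s+1+Ne^{-s\delta}$ |

By Hayes' criterion [16], for $c_1>c_0\ge0$ the function $s+c_0+c_1e^{-s\delta}$ has a zero with positive real part when $\delta>\arccos(-c_0/c_1)/\sqrt{c_1^2-c_0^2}$.

The first factor, divided by $N$, tends locally uniformly to $s+e^{-s\delta}$. By Hurwitz's theorem, for every $\delta>\pi/2$ the equilibrium is unstable for large $N$. **The constant in Theorem 2 is therefore optimal.**

The second factor, divided by $N$, tends to $s+(1-s)e^{-s\delta}$. For $\delta>0$ this function has zeros, by Hadamard's factorization theorem. All have positive real part, because $|(1-s)e^{-s\delta}|>|s|$ when $\operatorname{Re}s\le0$. The third factor has an unstable zero once $\delta>\pi/\sqrt{N^2-1}$. **Thus any fixed $\delta>0$ destabilizes both predecessors for large $N$.**

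All three factors are stable at $\delta=0$ and never vanish at $s=0$. So each instability is preceded, at a smaller delay, by a pair of imaginary roots. These give small nonconstant periodic solutions, since the networks are affine near the equilibrium. In particular, no data-independent margin for global convergence of (4) can exceed $\pi\tau/2$.

**Example 2.** The summand 2 in $d_i$ also matters. Replace it by $\gamma>0$, and take $z_i=y_i\in\mathbb R$. At the regular equilibrium $x^*=e/N$, $\mu^*=0$, the direction $y$ has a root $\imath\omega$ when

$$(N+\gamma+\imath\omega)e^{\imath\omega\delta}=\gamma+\imath N/\omega .$$

The moduli give $\omega=1-\gamma/N+O(N^{-2})$. The arguments then give a solution

$$\delta=\frac\pi2+\frac{\gamma(\pi/2-1)-1}N+O(N^{-2}).$$

If $\gamma<2/(\pi-2)\approx1.75$, periodic solutions occur for large $N$ at a delay below $\pi/2$, and Theorem 2 fails. The value $\gamma=2$ supplied by the circuit is only slightly above this bound.

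## 5. Concluding remarks

The added weights and the scaling factors of [1] together give a delay margin that does not depend on the sample size, the kernel or $h$. For local stability of regular equilibria, the margin is exactly $\pi\tau/2$. With equal delays and a matched, loaded bias unit, no restriction on the delay is needed. The proofs of Theorems 1–3 use the scaling factors only through (3), so they also cover larger ones.

The exact margin for global convergence of (4) has not been determined. It lies in $[\tau,\pi\tau/2]$ for equal delays and in $[\tau/51,\pi\tau/2]$ for arbitrary delays. Time-varying delays, delays that differ between the connections leaving one neuron, and slew-rate limits are not covered.

## References

[1] Y. Yang, Q. He, X. Hu, A compact neural network for training support vector machines, Neurocomputing 86 (2012) 193–198.

[2] X. Gao, L. Liao, A new projection-based neural network for constrained variational inequalities, IEEE Trans. Neural Networks 20 (2009) 373–388.

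[3] R. Perfetti, E. Ricci, Analog neural network for support vector machine learning, IEEE Trans. Neural Networks 17 (2006) 1085–1091.

[4] C.M. Marcus, R.M. Westervelt, Stability of analog neural networks with delay, Phys. Rev. A 39 (1989) 347–359.

[5] Q. Liu, J. Cao, Y. Xia, A delayed neural network for solving linear projection equations and its analysis, IEEE Trans. Neural Networks 16 (2005) 834–843.

[6] Q. Liu, J. Wang, J. Cao, A delayed Lagrangian network for solving quadratic programming problems with equality constraints, in: Advances in Neural Networks – ISNN 2006, Springer, 2006.

[7] L. Cheng, Z.-G. Hou, M. Tan, A delayed projection neural network for solving linear variational inequalities, IEEE Trans. Neural Networks 20 (2009) 915–925.

[8] M. Li, S. Yamashita, T. Hatanaka, G. Chesi, Smooth dynamics for distributed constrained optimization with heterogeneous delays, arXiv:2002.12584, 2020.

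[9] G. Vinnicombe, On the stability of end-to-end congestion control for the Internet, Technical Report CUED/F-INFENG/TR.398, University of Cambridge, 2000.

[10] F. Paganini, J. Doyle, S. Low, Scalable laws for stable network congestion control, in: Proc. IEEE Conference on Decision and Control, 2001.

[11] M. Peet, S. Lall, Global stability analysis of a nonlinear model of Internet congestion control with delay, IEEE Trans. Autom. Control 52 (2007) 553–559.

[12] G. Choquet, J. Deny, Sur l'équation de convolution μ = μ ∗ σ, C. R. Acad. Sci. Paris 250 (1960) 799–801.

[13] R.P. O'Shea, An improved frequency time domain stability criterion for autonomous continuous systems, IEEE Trans. Autom. Control 12 (1967) 725–731.

[14] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

[15] J.K. Hale, S.M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, New York, 1993.

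[16] N.D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, J. London Math. Soc. 25 (1950) 226–232.
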